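# Tight Exponential Iteration Bounds for the Quasi-Feasible Interior-Point ℓ₂-Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldfarb gave two interior-point ℓ₂-penalty methods with parallel convergence theories: a quasi-feasible method, and an infeasible method that uses slack variables. We show that their worst-case complexities are exponentially far apart. Assume Lipschitz gradients, and a fixed, sufficiently large bound on the initial merit value and on the function values, gradients and Hessian estimates at the iterates. In the worst case, the quasi-feasible method then needs $\exp(\Theta(\epsilon^{-2}))$ iterations to reach an $\epsilon$-KKT point or an $\epsilon$-stationary point of the infeasibility measure. The lower bound holds for all values of the algorithmic parameters and with exact Hessians, on two-variable problems that depend on $\epsilon$. Under the same assumptions, the infeasible method reaches such a point of the slack formulation in $O(\epsilon^{-4})$ iterations. We also give a fixed, suitably scaled quadratic problem on which the quasi-feasible method, with bounded Hessian estimates and a random starting point in a small square, solves its first barrier subproblem almost surely, but needs more than $T$ iterations to do so with probability $\Theta(1/\ln T)$.

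**Key words.** nonlinear programming, primal-dual interior-point method, exact penalty function, worst-case complexity, lower bound

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51, 90C60

## 1. Introduction

We study the number of iterations that two interior-point methods (IPMs) spend on the problem

$$\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge 0,\quad g(x)=0,$$

where $x\in\Re^n$, $c$ has $m$ components, and all functions are twice continuously differentiable. Both methods are due to Chen and Goldfarb [5]. The *quasi-feasible method* keeps $c(x)>0$ and takes modified Newton steps, with a line search on

$$\Phi_{\mu,r}(x)=\varphi_\mu(x)+r\|g(x)\|,\qquad \varphi_\mu(x)=f(x)-\mu\sum_i\ln c_i(x).$$

The *infeasible method* applies essentially the same iteration to

$$\text{(SP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad w\ge0,\quad c(x)-w=0,\quad g(x)=0.$$

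For bounded iterates and Hessian estimates, [5] proves that each method approaches a Karush-Kuhn-Tucker (KKT) point, a degenerate feasible point, or a critical point of a feasibility problem. No rate is given. We determine how far these theorems can be made quantitative.

Consider runs in which the penalty parameter $r$ is at most $R\le\infty$, and put $R_\epsilon=\min\{R,1/\epsilon\}$. Under the smoothness and boundedness assumptions B1 and B2 below, with $L$ and $R$ large enough and $\epsilon$ small, we obtain the following worst-case bounds for reaching an $\epsilon$-critical point. No constraint qualification is assumed.

| | general $R$ | $R$ constant | $R=\infty$ |
|---|---|---|---|
| quasi-feasible method, for (NP) | $\exp(\Theta(R_\epsilon/\epsilon))$ | $\exp(\Theta(\epsilon^{-1}))$ | $\exp(\Theta(\epsilon^{-2}))$ |
| infeasible method, for (SP) | $O(R_\epsilon^2/\epsilon^2)$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |

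The problems that give the lower bound depend on $\epsilon$ and $R$. Their derivatives are uniformly bounded up to any prescribed order, and the exact Hessian of the Lagrangian is used without modification.

With bounded Hessian estimates, exponential behavior already occurs on a fixed problem:

$$\text{(E)}\qquad \text{minimize } Kz\quad\text{subject to}\quad z-\xi^2\ge0,\quad K(1-\xi^2)=0,$$

where $K$ is a large constant. From every starting point $(\xi_0,z_0)$ near $(0,\mu_0/K)$ with $\xi_0\neq0$, the first barrier subproblem is solved, but only after $\exp(\Theta(1/|\xi_0|))$ iterations. For a uniformly random start in this neighborhood, even the logarithm of the iteration count has infinite expectation.

### 1.1. Related work

The closest work is that of Hinder and Ye [9]. They observe that the usual level set analyses of barrier methods yield bounds exponential in $1/\mu$, and they prove an exponential lower bound for gradient descent with a *fixed* step size. They also show that adaptive step sizes make gradient descent polynomial, and they give an $O(\mu^{-7/4})$ trust region method for approximate Fritz-John points. For convex problems, Hamad and Hinder [8] obtain a polynomial bound for a line search Newton method whose regularization depends on the quantities $\mu/c_i$. Our results show that the level set bound is actually attained by a globally convergent method with backtracking and exact Hessians, and that the penalty parameter enters the exponent.

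Polynomial bounds for penalty-based methods without a barrier appear in Cartis, Gould and Toint [4] and Facchinei et al. [6]. The exponential lower bounds of Allamigeon et al. [1] concern linear programs of growing dimension. Haeser [7] refined the asymptotic theory of the quasi-feasible method. We know of no published global iteration bound for either method of [5].

Problem (E) resembles the example of Wächter and Biegler [10], on which many line search IPMs fail to converge; see also [2]. Interpolating prescribed iterates to obtain a lower bound is a technique of Cartis, Gould and Toint [3]. Our potential function extends the normalized merit function in [5, Lemma 4.3].

Section 2 recalls the methods and proves two estimates that they share. Section 3 treats the quasi-feasible method, and Section 4 the infeasible method. Section 5 contains concluding remarks.

## 2. Preliminaries

Norms are Euclidean, $e$ is the vector of ones, and the columns of $\nabla c$ and $\nabla g$ are the constraint gradients. The letters $\theta$ and $C$ denote small and large positive constants, which may change from line to line.

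### 2.1. Definitions

Let $\mathcal L=f-\lambda^\top c+y^\top g$ and $\mathcal R_\mu=(\nabla_x\mathcal L,\ \mathrm{diag}(c)\lambda-\mu e,\ g)$. We fix arbitrary parameters

$$\sigma\in(0,\tfrac12),\quad \alpha,\beta,\kappa_1,\gamma_{\min}\in(0,1),\quad \chi,\kappa_2,\gamma_{\max}>1,\quad \nu,\mu_0,r_0,\tau>0,$$

and an initial dual vector $u^0>0$. Put $\gamma=\gamma_{\min}$, $\epsilon_\mu=\tau\mu$ and $\pi_\mu=\max\{\mu,0.1\}$. An *iteration* of the quasi-feasible method [5, Algorithms I and II] proceeds as follows.

**Step 1.** Modify the symmetric Hessian estimate $H$, if necessary, so that

$$\tilde H:=H+\sum_i\frac{u_i}{c_i}\nabla c_i\nabla c_i^\top+\frac r{\|g\|}\nabla g\nabla g^\top\succeq\nu I. \tag{2.1}$$

If $g=0$, the last term is omitted and the inequality is required only on the null space of $\nabla g^\top$. Then solve

$$H\Delta-\nabla c\,\lambda+\nabla g\,y=-\nabla f,\qquad u_i\nabla c_i^\top\Delta+c_i\lambda_i=\mu,\qquad \nabla g^\top\Delta-\frac{\|g\|}ry=-g. \tag{2.2}$$

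**Step 2.** If $\|\mathcal R_\mu(x,\lambda,y)\|\le\epsilon_\mu$ and $\lambda\ge-\epsilon_\mu e$, the inner algorithm terminates. Replace $\mu$ by $\alpha\mu$ and end the iteration.

**Step 3.** For $g\ne0$ let $\varpi=y-rg/\|g\|=r\nabla g^\top\Delta/\|g\|$. If

$$g\neq0,\qquad\|\Delta\|\le\pi_\mu,\qquad \kappa_1\mu\le c_i\lambda_i\le\kappa_2\mu\ \ \forall i,\qquad\|\varpi\|<\pi_\mu, \tag{2.3}$$

replace $r$ by $\chi r$ and end the iteration.

**Step 4 (line search).** Let $D=\Delta^\top\tilde H\Delta$. Find the first $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$c(x+t\Delta)>0,\qquad \Phi_{\mu,r}(x+t\Delta)\le\Phi_{\mu,r}(x)-\sigma tD. \tag{2.4}$$

Let the new $u_i$ be the projection of $\lambda_i$ onto $[\gamma_{\min}\mu/c_i(x),\ \gamma_{\max}\mu/c_i(x)]$. Then move to $x+t\Delta$ and choose a new $H$.

The infeasible method [5, Algorithms III and IV] is this iteration applied to (SP), with $\Delta=(\Delta x,\Delta w)$ and with $H$ padded by zeros. There are two differences: (2.1) is imposed after $\Delta w$ has been eliminated, and (2.3) bounds $\|\Delta x\|$ and $\|\Delta w\|$ separately. We take $\varpi$ as in [5, (4.4)] and start the backtracking at $t=1$.

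In arguments that cover both methods, $c$ and $g$ denote the constraints of the problem being iterated on, and $\Delta x=\Delta$ for the quasi-feasible method. By [5, proofs of Lemmas 3.4 and 4.1], both methods satisfy

$$\nabla\varphi_\mu^\top\Delta+r\frac{g^\top\nabla g^\top\Delta}{\|g\|}=-D,\qquad D\ge\nu\|\Delta x\|^2. \tag{2.5}$$

If $g=0$, the fraction is omitted and $\nabla g^\top\Delta=0$. If $g\ne0$, then $\tilde H\Delta=-\nabla\Phi_{\mu,r}$.

**Definition 2.1.** A point $x$ with $c(x)\ge0$ is *$\epsilon$-critical* if one of the following holds.

(a) $\|\mathcal R_0(x,\lambda,y)\|\le\epsilon$ for some $\lambda\ge-\epsilon e$ and some $y$.

(b) There are $\lambda\ge0$ and a unit vector $y$ with $g=\|g\|y$, $\|\nabla g\,y-\nabla c\,\lambda\|\le\epsilon$ and $\|\mathrm{diag}(c)\lambda\|\le\epsilon$.

For the infeasible method this definition is applied to (SP).

If $g\neq0$, (b) is approximate stationarity for minimizing $\|g\|$ subject to $c\ge0$. If $g=0$, it is approximate failure of the Mangasarian-Fromovitz condition. The system (2.2) can be singular only if $g=0$ and $\nabla g$ is rank deficient [5, Remark 3.1], and then (b) holds.

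Our assumptions are quantitative versions of A2–A4 in [5]. They refer to the functions in (NP) and to a constant $L\ge1$.

**B1.** *$\nabla f$, $\nabla c$ and $\nabla g$ are $L$-Lipschitz on $\Re^n$.*

**B2.** *The initial merit value is at most $L$. At the iterations considered, $f$, $c$, $g$, their first derivatives, and the modified estimate $H$ have norm at most $L$.*

**Definition 2.2.** Let $0<\epsilon<1$ and $1\le R\le\infty$. The first $N$ iterations form an *$(\epsilon,R)$-run of length $N$* if B1 and B2 hold, $r\le R$ throughout, and none of them takes place at an $\epsilon$-critical point.

Unless stated otherwise, constants depend only on $L$, $m$ and the parameters.

### 2.2. Motivation and basic results

The idea behind the lower bounds is as follows. Near the boundary, the projection in Step 4 keeps $u$ of order $\mu/c$, so the direction makes an angle $O(c)$ with the boundary. If the boundary is curved, a step of length $s$ increases $c$ by $O(cs)$ and decreases it by about $s^2$. The reduction of $r\|g\|$ leads the line search to accept steps of order $(r/\mu)c$, for which the loss dominates. Thus $c$, and with it the step length, decays exponentially with the distance traveled, at a rate of order $r/\mu$.

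Section 3 makes this precise. We first prove two lemmas that are needed for the upper bounds.

**Lemma 2.3.** *The following hold along an $(\epsilon,R)$-run of either method.*

*(i) We have $\mu\ge\theta\epsilon$ and $r\le CR_\epsilon$. All but $C\ln(2/\epsilon)$ iterations are line searches.*

*(ii) There is a nonincreasing potential $V\in[0,C]$ such that a line search that reduces $\Phi_{\mu,r}$ by $\delta$ reduces $V$ by at least $\theta\delta/r$.*

*(iii) In the quasi-feasible method, $c_i\ge\exp(-CR_\epsilon/\epsilon)$. In the infeasible method, $\|w\|\le C$.*

*Proof.* (i) Termination in Step 2 gives $\|\mathcal R_0\|\le(\tau+\sqrt m)\mu$ and $\lambda\ge-\tau\mu e$. Hence $\mu$ is reduced only when $(\tau+\sqrt m)\mu>\epsilon$. If (2.3) holds, then $\lambda>0$, $\|\mathrm{diag}(c)\lambda\|\le C$, and

$$\Big\|r\nabla g\frac g{\|g\|}-\nabla c\,\lambda\Big\|=\|\nabla f+H\Delta+\nabla g\,\varpi\|\le C.$$

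So (b) holds with multiplier $\lambda/r$ and tolerance $C/r$, and $r$ is increased only when $r<C/\epsilon$. Both parameters change geometrically, which proves (i).

(ii) There is a constant $B$ such that $\Phi_{\mu',r'}+B\ge0$ at every iterate, for all $\mu'\in[0,2\mu_0]$ and $r'\ge r_0/2$. For (NP) this follows from B2. For (SP) we also use that the constraint violation is at least $\|w\|-L$, which dominates the logarithms. Define

$$V=\frac{\Phi_{\mu,r}+B}{(r-r_0/2)(2\mu_0-\mu)}.$$

The numerator is affine in each factor of the denominator, and it is nonnegative when that factor vanishes. Increasing $r$ or decreasing $\mu$ therefore cannot increase $V$. The remaining claims in (ii) are immediate.

(iii) For (NP), $V\le C$ gives $-\mu\sum_i\ln c_i\le Cr$. Now use $c_i\le L$ and (i). For (SP), the inequality $\Phi_{\mu,r_0/2}+B\ge0$ shows that the constraint violation is at most $2\mu_0V$, which bounds $w$. ∎

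**Lemma 2.4.** *Assume B1 and $\|H\|\le L$. Consider a line search of either method at which $\mu/\Gamma\le u_ic_i\le\Gamma\mu$ for all $i$, where $\Gamma\ge1$. Suppose also that all $c_i\ge1/\Gamma$ in the quasi-feasible method, or that all $w_i\le\Gamma$ in the infeasible method. Then $\Phi_{\mu,r}$ decreases by at least*

$$\frac{\theta\mu\min\{\mu,1/r\}}{r\,\Gamma^4}.$$

*Proof.* Put $\vartheta_i=\nabla c_i^\top\Delta/c_i$ and $E=r\|\nabla g^\top\Delta\|^2/\|g\|=\|g\|\|\varpi\|^2/r$, with $E=0$ if $g=0$. Then $D=\Delta^\top H\Delta+\sum_i u_ic_i\vartheta_i^2+E$, and (2.5) yields

$$\|\Delta x\|^2+\sum_iu_ic_i\vartheta_i^2+E\le CD,\qquad\|\vartheta\|^2\le C\Gamma D/\mu. \tag{2.6}$$

By (2.2), $\nabla_x\mathcal L=-H\Delta$ and $c_i\lambda_i-\mu=-u_ic_i\vartheta_i$. Hence

$$\|\nabla_x\mathcal L\|^2\le CD,\qquad\|\mathrm{diag}(c)\lambda-\mu e\|^2\le C\Gamma\mu D.$$

In the infeasible method we also have $\|\Delta w\|^2\le C\Gamma^3D/\mu$.

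Suppose $D\le\theta_1\mu^2/\Gamma^3$ for a sufficiently small constant $\theta_1$. Then the second and third conditions of (2.3) hold, and the first two blocks of $\mathcal R_\mu$ together have norm at most $\epsilon_\mu/2$. Since the iteration passed Step 2, $\|g\|>\epsilon_\mu/2$. Since it passed Step 3, $\|\varpi\|\ge0.1$. Thus $CD\ge E\ge\epsilon_\mu/(200r)$. In all cases, therefore,

$$D\ge\theta\mu\min\{\mu,1/r\}/\Gamma^3. \tag{2.7}$$

Next let $t\le\theta_2\sqrt{\mu/(\Gamma D)}$ with $\theta_2$ small. Then $|t\vartheta_i|\le\frac14$ and

$$c_i(x+t\Delta)/c_i(x)\ge1+t\vartheta_i-\delta_i,\qquad 0\le\delta_i\le C\Gamma t^2D\le\tfrac14,$$

where $\delta_i=0$ for (SP). We have

$$-\ln(1+t\vartheta_i-\delta_i)\le-t\vartheta_i+2t^2\vartheta_i^2+2\delta_i$$

and, if $g\ne0$,

$$r\|g+t\nabla g^\top\Delta\|\le r\|g\|+tr\,g^\top\nabla g^\top\Delta/\|g\|+t^2E/2.$$

The Taylor remainders of $f$ and $rg$ are at most $Crt^2\|\Delta x\|^2$. By (2.5) and (2.6), the change in the merit function is at most $-tD+Cr\Gamma t^2D$. The accepted step therefore satisfies

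$$t\ge\theta\min\{1/(r\Gamma),\ \sqrt{\mu/(\Gamma D)}\}.$$

The result follows from (2.4) and (2.7). ∎

## 3. The quasi-feasible IPM

Both of our examples have variables $x=(\xi,z)$, one inequality and one equality. We write $d$ for the first component of $\Delta$, and put

$$q=\nabla c^\top\Delta,\qquad a=q/d.$$

A trial step has *length* $\ell=td$, and $s$ denotes the accepted length. We abbreviate $\Phi_{\mu,r}$ to $\Phi$.

### 3.1. Inner algorithm

Consider problem (E) with $\mu=\mu_0$. Its solutions are $(\pm1,1)$. The constraint gradients are linearly independent off the line $\xi=0$, on which $|g|$ is locally maximal.

We allow any Hessian estimates that satisfy (2.1) and $\|H\|\le M$, where $M\ge1$ is fixed. Put $A=32/\gamma$ and $\bar b=2\mu/K$. Fix $K$ so large that

$$K\ge4M,\qquad K>2\epsilon_\mu,\qquad A\sqrt{\bar b}\le\beta/16,\qquad5M\sqrt{\bar b}\le u^0. \tag{3.1}$$

The starting point lies in

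$$S_\rho=\{(\xi_0,z_0):\ 0<|\xi_0|\le\rho,\ |z_0-\mu/K|\le\rho\}.$$

In this subsection, constants may depend on $K$ and $M$. The symbol $o(1)$ refers to $\rho\to0$, uniformly in the starting point and the estimates. Subscripts count line searches.

For $|\xi|<1$ we have

$$\Phi=Kc-\mu\ln c-K(r-1)\xi^2+Kr. \tag{3.2}$$

A step of length $\ell$ changes $c$ to $c+a\ell-\ell^2$. Consequently the accepted step and the new value $c^+$ satisfy

$$|s|\le|a|+\sqrt c,\qquad c^+\le c+a^2/4. \tag{3.3}$$

Suppose $|\xi|\le\frac12$. Then $g>\epsilon_\mu$, so the inner algorithm does not terminate. With $v=(1,2\xi)$ we have $\Delta=dv+(0,q)$, so $\|\Delta\|\le2|d|+|q|$. By (2.2), $\lambda=K+(H\Delta)_2$ and $uq=\mu-Kc-c(H\Delta)_2$. It follows that

$$|q|\le\frac{2|\mu-Kc|+4cM|d|}{u}\qquad\text{whenever } cM/u\le\tfrac12. \tag{3.4}$$

We first show that the update rule produces a large penalty parameter and then leaves it fixed.

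**Lemma 3.1.** *There is a constant $\xi_*>0$ such that the following hold for all small $\rho$.*

*(i) At the first line search, $\theta\le r|\xi_0|\le C$.*

*(ii) We have $\xi_*\le|\xi_1|\le\frac18$ and $c_0,c_1\le\bar b$.*

*(iii) The penalty parameter is never increased after the first line search.*

*Proof.* (i) Let $\varrho=r|\xi_0|$. At the starting point, $\nabla\Phi=(-2Kr\xi_0,0)+o(1)$ and $\nu I\preceq\tilde H\preceq C(1+\varrho\rho)I$. Hence

$$\frac{2K\varrho-o(1)}{C(1+\varrho\rho)}\le\|\Delta\|\le\frac{2K\varrho+o(1)}\nu. \tag{3.5}$$

Moreover, $|c\lambda-\mu|=u^0|q|\le2u^0\|\Delta\|$ and $|\varpi|\le3\varrho\|\Delta\|$. So there are constants $0<\varrho_1<\varrho_2$ such that, for small $\rho$, (2.3) holds when $\varrho\le\varrho_1$ and fails when $\varrho\ge\varrho_2$. Initially $\varrho=o(1)$. The first line search therefore has $\varrho_1<\varrho\le\chi\varrho_2$.

(ii) By (i) and (3.5), $\theta\le\|\Delta\|\le C$ at this line search. By (3.1) and (3.4),

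$$|q|\le o(1)+4c_0M|d|/u^0\le o(1)+|d|.$$

Thus $|d|\ge\theta$, and $|a|\le5c_0M/u^0\le\sqrt{c_0}$ for small $\rho$. Since $c_0=\mu/K+o(1)$, (3.3) gives $c_1\le\frac54c_0\le\bar b$ and $|\xi_1|\le\rho+2\sqrt{\bar b}\le\frac18$.

On a fixed disc around $(0,\mu/K)$, $\Phi$ is the sum of the fixed smooth function $\varphi_\mu$ and the concave function $rg$. Hence $\Phi(x+t\Delta)\le\Phi(x)-tD+Ct^2$ for $t\le\theta$, with constants independent of $r$. Since $D\ge\theta$, the accepted $t$ is at least a positive constant. So are $|s|$ and the decrease of $\Phi$. This gives $\xi_*$.

(iii) Let $\phi_*=\min_{c>0}(Kc-\mu\ln c)$. Just before the first line search, $\Phi\le\phi_*+Kr+o(1)$. On the other hand, $\Phi\ge\phi_*+Kr-Kr\xi^2$ wherever $c>0$. The first step decreases $\Phi$ by a constant, so all later iterates satisfy $r\xi^2\ge\theta$ as long as $r$ is unchanged.

Suppose (2.3) holds at such an iterate. Multiplying the first equation of (2.2) by $v^\top$ gives $2K\xi(y-1)=v^\top H\Delta$. Therefore

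$$2K|\xi|(r-\pi_\mu-1)\le(1+2|\xi|)M\pi_\mu.$$

For large $r$ this implies $r|\xi|\le C$, which contradicts $r|\xi|\ge\sqrt{\theta r}$. By (i), $r$ is large when $\rho$ is small. ∎

Reflecting $\xi$ preserves the problem and the conditions on $H$, so we may assume $\xi_1>0$. The projection that defines $u_k$ uses $c_{k-1}$ rather than $c_k$. To allow for this lag we track

$$b_k=\max\{c_k,\ c_{k-1}/2\}.$$

**Lemma 3.2.** *Let $\Lambda=Kr\xi_*/(68\mu)$. For small $\rho$, at least $\exp(\beta\Lambda/128)$ line searches start at points with $\frac14\le\xi\le\frac12$.*

*Proof.* Consider an iterate $k\ge1$ with $\xi_*\le\xi\le\frac12$ and $b\le\bar b$. We show that $s>0$ and $b^+\le b$. By Lemma 3.1, these hypotheses then hold until $\xi$ exceeds $\frac12$. By decreasing $\rho$, we may take $r$ and $\Lambda$ as large as needed.

*The direction.* We have $1/u\le2b/(\gamma\mu)$, $|\mu-Kc|\le\mu$, and $cM/u\le b/\gamma\le\frac12$. So (3.4) gives

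$$|q|\le(4b/\gamma)(1+|d|)\le1+|d|. \tag{3.6}$$

Multiplying $\tilde H\Delta=-\nabla\Phi$ by $v^\top$ gives

$$v^\top H\Delta+Wd=P,\qquad W=\frac{4Kr\xi^2}{1-\xi^2},\qquad P=2K(r-1)\xi.$$

Here $|v^\top H\Delta|\le5M(1+|d|)$. For large $r$ we have $5M\le W\le3P$ and $P\ge\max\{10M,68\mu\Lambda\}$. If $d\le0$, then $P\le5M$, a contradiction. Hence $d>0$ and

$$P\le5M+(5M+W)d\le P/2+7Pd/2.$$

Together with (3.6) and (3.3), this yields

$$d\ge\tfrac17,\qquad|a|\le Ab,\qquad0<s\le2\sqrt b. \tag{3.7}$$

*The step.* Let $\ell_*=\min\{\sqrt b/4,\ \Lambda b\}$. We claim that

$$s\le\frac{4(b-b^+)}{\beta\ell_*}. \tag{3.8}$$

Case 1: $c<b/4$. Then $c^+\le b/4+A^2b^2/4\le b/2$, so $b^+\le b/2$. Now (3.8) follows from $s\le2\sqrt b$.

Case 2: $c\ge b/4$. For $0<\ell\le\ell_*$, the relative change $\delta=(a\ell-\ell^2)/c$ of the constraint satisfies

$$|\delta|\le4A\ell+4\ell^2/b\le\min\{\tfrac12,\ 8\Lambda\ell\},$$

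by (3.1) and $\Lambda\ge A$. The trial point is thus strictly quasi-feasible. By (3.2), the change in $\Phi$ is at most

$$4\mu|\delta|-P\ell\le(32\mu\Lambda-P)\ell.$$

Also, $tD=P\ell+(\mu/c-K)a\ell\le(P+4\mu\Lambda)\ell$. Since $P\ge68\mu\Lambda$ and $\sigma<\frac12$, condition (2.4) holds for every such $\ell$.

The first trial length $d$ exceeds $\ell_*$, so $s\ge\beta\ell_*$. By (3.1) and $\beta\Lambda\ge2A$, we get $s\ge2Ab\ge2|a|$. Hence $0<c^+\le c-s^2/2$, and so

$$b^+=\max\{c^+,c/2\}\le c-s^2/4\le b-s^2/4.$$

Since $s\geq\beta\ell_*$, this proves (3.8).

*Summation.* From (3.8),

$$s\le\frac4\beta(b-b^+)\Big(\frac4{\sqrt b}+\frac1{\Lambda b}\Big)\le\frac{32}\beta\big(\sqrt b-\sqrt{b^+}\big)+\frac4{\beta\Lambda}\ln\frac b{b^+}.$$

Summing and using (3.1), we obtain

$$\xi_k\le\frac18+\frac1{16}+\frac4{\beta\Lambda}\ln\frac{b_1}{b_k}.$$

If $\frac14\le\xi_k\le\frac12$, it follows that $b_k\le\bar b\exp(-\beta\Lambda/64)$. Then (3.7) gives $s_k\le\frac18\exp(-\beta\Lambda/128)$. The first iterate in this interval has $\xi\le\frac38$, so these steps must cover a distance of at least $\frac18$. ∎

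**Theorem 3.3.** *Fix the parameters, $M\ge1$, and $K$ satisfying (3.1). There are $\rho,\theta,C>0$ with the following property. For every starting point in $S_\rho$ and all Hessian estimates satisfying (2.1) and $\|H\|\le M$, the inner algorithm applied to (E) with $\mu=\mu_0$ terminates in Step 2 after $N$ iterations, where*

$$\exp(\theta/|\xi_0|)\le N\le\exp(C/|\xi_0|).$$

*If the starting point is uniform on $S_\rho$ and the estimates are chosen measurably, then $\Pr(N>T)=\Theta(1/\ln T)$ as $T\to\infty$, and $\mathbb E\ln N=\infty$.*

*Proof.* The lower bound follows from Lemmas 3.1 and 3.2.

For the upper bound, note that (2.2) is never singular, because $\nabla g\ne0$ where $g=0$. From the first line search on, $r$ is fixed and

$$\phi_*\le Kc-\mu\ln c\le\Phi\le Cr.$$

Thus $\exp(-Cr)\le c_k\le Cr$. Lemma 2.4 therefore applies to all later line searches with $\Gamma=\exp(Cr)$, and each reduces $\Phi$ by at least $\exp(-Cr)$. There are $O(\ln r)$ penalty increases, so $N\le\exp(Cr)\le\exp(C/|\xi_0|)$.

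The last assertions follow because $|\xi_0|$ is uniform on $(0,\rho]$. ∎

**Remark 3.1.** The lower bound persists if the line search also requires $c(x+t\Delta)\ge\kappa c(x)$ for some $\kappa\le\frac12$. The short steps whose acceptance we used satisfy this fraction-to-the-boundary condition.

### 3.2. Overall algorithm

We now construct a problem on which the method itself drives $\mu$ down to order $\epsilon$ and $r$ up to order $R_\epsilon$. It then meets a convex boundary whose curvature is concentrated between the iterates, where exact Hessians do not detect it.

**Theorem 3.4.** *Fix the parameters and an integer $p\ge3$. There are $L_0,R_0,\epsilon_0,\theta>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $R_0\le R\le\infty$, there exist a problem in $\Re^2$, with one inequality and one equality, and a starting point with the following properties.*

*(i) The functions are $C^\infty$. They and their derivatives up to order $p$ are bounded by $L_0$.*

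*(ii) The quasi-feasible method has an $(\epsilon,R)$-run, with $L=L_0$, of length at least $\exp(\theta R_\epsilon/\epsilon)$.*

*(iii) Throughout this run, $H$ is the exact Hessian of the Lagrangian for every choice of multipliers, and it satisfies (2.1) without modification.*

*Proof.* Constants in this proof depend only on $p$ and the parameters. We take $\epsilon$ small and $R$ large.

*The parameters reached by the run.* Put

$$K=\max\{1,3\nu\},\qquad\eta=\max\{\epsilon,\chi K/R\},\qquad d(r)=\frac{2\eta r}{K+2\eta^2r}.$$

Let $\mu$ be the first member of $\{\alpha^j\mu_0\}$ with $\epsilon_\mu<2\epsilon$. Then $\mu=\Theta(\epsilon)$ and $\pi_\mu=0.1$. Let $r$ be the first member of $\{\chi^jr_0\}$ that violates

$$d(r)\le0.1\quad\text{and}\quad\eta r\,d(r)<0.1. \tag{3.9}$$

Condition (3.9) holds if $\eta r\le\frac1{20}$, in particular at $r_0$, and it fails if $\eta r\ge K$. With $\bar d=d(r)$ and $\Lambda=r/\mu$, we get

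$$\frac1{20}<\eta r\le\chi K,\qquad r\le R,\qquad\frac1{20K}\le\bar d\le2\chi,\qquad\Lambda\ge\theta R_\epsilon/\epsilon. \tag{3.10}$$

In particular, $r$ can be taken as large as needed.

*The functions.* Let $P_0=(-1-\bar d,0)$, $P_1=(-\bar d,0)$ and $P_2=(0,0)$. Put $b=\sqrt{2K\epsilon/r_0}$ and $F=K+2r_0+1$. We prescribe the functions on three regions. In the first two, $\xi'$ is the horizontal displacement from $P_0$ or $P_1$, and $|\xi'|\le1/(80K)$.

| region | $c$ | $f$ | $g$ |
|---|---|---|---|
| strip around $P_0$ | $1$ | $F-(K+r_0b)\xi'+Kz^2/2$ | $2\epsilon+b\xi'$ |
| strip around $P_1$ | $z+\mu/K$ | $Kc+K\xi'^2/2$ | $2-2\eta\xi'$ |
| $\xi\ge-1/(80K)$ | $z+\mu/(2K)-h(\xi)$ | $Kc+K\xi^2/2$ | $1-\xi$ |

The function $h$ is constructed below. It is smooth and convex, vanishes on a neighborhood of $(-\infty,0]$, satisfies $0\le h'\le1$, and has bounded derivatives of orders $2$ through $p$.

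The regions are at least $1/(40K)$ apart. Join the pieces by a partition of unity in $\xi$, and multiply by a fixed cutoff function equal to $1$ on $[-2\chi-2,2]\times[-4,4]$. This box contains all the iterates and trial points below. The resulting functions satisfy (i).

*Phase 1: the barrier parameter falls.* Start at $P_0$. There the constraints are affine, $H=\mathrm{diag}(0,K)$ and $\tilde H=KI$. For any barrier parameter $\mu'$ we get $\Delta=(1,0)$, $\lambda=\mu'$ and $H\Delta=0$. Thus $\|\mathcal R_{\mu'}\|=2\epsilon$, and Step 2 reduces the barrier parameter until it equals $\mu$.

At that point (2.3) fails, because $\|\Delta\|=1$. We have $D=K$, $\Phi(P_0)\ge F$ and $\Phi(P_1)\le2r_0+1$. The full step to $P_1$ is accepted, and the new dual variable is $u=\mu$.

*Phase 2: the penalty parameter rises.* At $P_1$ the constraints are affine and $H=\mathrm{diag}(K,0)$. For any penalty parameter $r'$,

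$$\tilde H=\mathrm{diag}(K+2\eta^2r',K),\qquad\Delta=(d(r'),0),\qquad c\lambda=\mu,\qquad|\varpi|=\eta r'd(r').$$

Since $g=2$, Step 2 does not terminate, and (2.3) reduces to (3.9). The penalty parameter therefore rises to $r$.

The full step to $P_2$ then decreases $\Phi$ by at least $r-\mu$, while $D=2\eta r\bar d\le4\chi^2K$. It is accepted, and the new dual variable is $u=K$.

*Phase 3: definition of $h$.* Number the iterates from $P_2$, so that $\xi_0=0$, $c_0=\mu/(2K)$ and $u_0=K$. While $\xi_k\le\frac12$, define

$$d_k=\frac{r-K\xi_k}{K+r/(1-\xi_k)},\qquad q_k=\frac{\mu-Kc_k}{u_k},\qquad a_k=\frac{q_k}{d_k}. \tag{3.11}$$

For $r\ge3K$ we have $\frac13\le d_k<1-\xi_k$. Let $s_k$ be the member of $\{\beta^jd_k:j\ge0\}$ that lies in $(\beta c_k^{1/p},c_k^{1/p}]$. Set

$$\omega_k=\min\{1/s_k,\Lambda\},\qquad\xi_{k+1}=\xi_k+s_k,\qquad c_{k+1}=c_k+a_ks_k-\frac{\omega_kc_ks_k}{16}.$$

Let $u_{k+1}$ be the projection of $K$ onto $[\gamma\mu/c_k,\gamma_{\max}\mu/c_k]$.

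Put $A=6/\gamma$. We claim that, for small $\epsilon$,

$$0\le a_k\le Ac_k,\qquad1-\frac{\omega_ks_k}{16}\le\frac{c_{k+1}}{c_k}\le1-\frac{\omega_ks_k}{32}. \tag{3.12}$$

Indeed, suppose $0<c_k\le c_0$ and $u_k\ge\gamma\mu/(2c_k)$, as is true for $k=0$. Then $0\le q_k\le2c_k/\gamma$ and $\omega_k\ge\min\{c_0^{-1/p},\Lambda\}\ge32A$, which give (3.12). In turn, (3.12) gives $\frac{15}{16}c_k\le c_{k+1}\le c_k$, and hence the hypotheses for $k+1$.

Since $c_{k+1}\ge c_k\exp(-\Lambda s_k/8)$, the lengths $s_k$ are bounded below. The recursion is therefore finite.

Fix a smooth convex function $\zeta$ with $\zeta(t)=\max\{t,0\}$ for $|t|\ge\frac12$. With $\varkappa=(1-\beta)/48$, define

$$h=\sum_kh_k,\qquad h_k(\xi)=\frac{\omega_kc_ks_k}{16}\,\zeta\Big(1+\frac{\xi-\xi_{k+1}}{\varkappa s_k}\Big).$$

The support of $h_k''$ is a compact subset of $(\xi_k,\xi_{k+1})$, so these supports are disjoint. Since $\omega_ks_k\le1$,

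$$|h_k^{(j)}|\le Cc_ks_k^{-j}\le Cc_k^{1-j/p}\le C\qquad(2\le j\le p).$$

The case $j=2$ gives $0\le h'\le C\mu^{1-2/p}\le1$. Thus $h$ has the announced properties.

*Phase 3: the directions.* Suppose the method is at the point with $\xi=\xi_k$ and $c=c_k$, and that $u=u_k$. There $h''=0$, so $\nabla^2c=\nabla^2g=0$ and $H=\mathrm{diag}(K,0)$. Since $u_k/c_k\ge K$ for small $\epsilon$, every $v\in\Re^2$ satisfies

$$v^\top\tilde Hv\ge Kv_1^2+K(v_2-h'v_1)^2\ge K\|v\|^2/3\ge\nu\|v\|^2.$$

No modification is needed. Solving (2.2) gives $\lambda=K$ and the values (3.11). Since $g\ge\frac12$ and $|\varpi|\ge r/3$, the iteration reaches Step 4.

*Phase 3: the line search.* We omit the index $k$ from $c$, $d$, $s$ and $\omega$. First we show that every trial length $\ell\in[s/\beta,d]$ is rejected.

On $[\xi_k,\infty)$ the terms $h_j$ with $j<k$ are affine, and those with $j>k$ are nonnegative. Moreover,

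$$h_k(\xi_k+\ell)\ge\frac{3\omega c(\ell-s)}{1-\beta}\ge3\omega c\ell.$$

The trial constraint value is therefore $c(1-\delta)$, where $\delta\ge(3\omega-A)\ell\ge2\omega\ell$. If $\delta\ge1$, the point is rejected. Otherwise we must have $\omega=\Lambda$, and $Kc-\mu\ln c$ increases by at least

$$(\mu-Kc)\delta\ge\mu\Lambda\ell=r\ell.$$

The rest of $\Phi$, namely $K\xi^2/2+r(1-\xi)$, decreases by at most $r\ell$. So the point is again rejected.

At $\ell=s$ the constraint value is $c_{k+1}$. By (3.12), the change in $\Phi$ is at most

$$\mu\omega s/8+Ks-rs\le-(7r/8-K)s.$$

Meanwhile $tD\le(r+A\mu)s$. Hence (2.4) holds for large $r$, and by induction the method follows the recursion.

*Counting the steps.* Each step with $\Lambda s_k\ge1$ multiplies $c_k$ by at most $\frac{31}{32}$. These steps therefore have total length at most $Cc_0^{1/p}\le\frac18$. Every other step satisfies $c_{k+1}\le c_k\exp(-\Lambda s_k/32)$.

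Thus $\xi_k\ge\frac14$ implies $c_k\le\exp(-\Lambda/256)$, and so $s_k\le\exp(-\Lambda/(256p))$. All steps are shorter than $\frac18$, so at least $\frac18\exp(\Lambda/(256p))$ iterates have $\xi_k\in[\frac14,\frac12]$. By (3.10), this number is at least $\exp(\theta R_\epsilon/\epsilon)$.

*Criticality.* At all these iterates $g\ge2\epsilon$, so Definition 2.1(a) fails. For every $\lambda$, the norm of $\nabla g-\lambda\nabla c$ is $b>\epsilon$ at $P_0$, at least $2\eta>\epsilon$ at $P_1$, and at least $1/\sqrt2$ in Phase 3. So (b) fails too. ∎

The exponent in Theorem 3.4 is optimal up to a constant factor.

**Theorem 3.5.** *Every $(\epsilon,R)$-run of the quasi-feasible method has length at most $\exp(CR_\epsilon/\epsilon)$. Consequently, fix $L\ge L_0$ and allow at most $m$ inequalities, where $m\ge1$. For $R\ge R_0$ and $\epsilon\le\epsilon_0$, the greatest length of an $(\epsilon,R)$-run is $\exp(\Theta(R_\epsilon/\epsilon))$.*

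*Proof.* By Lemma 2.3, $\exp(-CR_\epsilon/\epsilon)\le c_i\le L$ and $\theta\epsilon\le\mu\le\mu_0$. Because of the projection in Step 4, Lemma 2.4 applies to every line search after the first, with $\Gamma=\exp(CR_\epsilon/\epsilon)$. Each of them reduces $V\in[0,C]$ by at least $\exp(-CR_\epsilon/\epsilon)$. Lemma 2.3(i) bounds the number of other iterations. The lower bound is Theorem 3.4. ∎

## 4. The infeasible IPM

Our argument for the infeasible method needs no lower bound on the slacks, because the inequalities of (SP) are linear. The remaining difficulty is that $u$ is safeguarded using the previous slacks. We show that any step which changes a slack by a large factor makes substantial progress.

Call a line search *long* if its accepted step satisfies $|t\Delta w_i|>w_i/2$ for some $i$.

**Lemma 4.1.** *Under B1, a long line search reduces the merit function by at least $\theta\mu/r$.*

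*Proof.* Let $\delta_i=t\Delta w_i/w_i>-1$. By convexity of the norm, B1 and (2.5), the change in the merit function is at least

$$-tD-Crt^2\|\Delta x\|^2+\mu\sum_i\big(\delta_i-\ln(1+\delta_i)\big).$$

All terms of the sum are nonnegative, and one of them exceeds $0.09$. The change is nonpositive, $t\le1$, and $\|\Delta x\|^2\le D/\nu$. Hence $0.09\mu\le Cr\,tD$, and (2.4) completes the proof. ∎

**Theorem 4.2.** *Every $(\epsilon,R)$-run of the infeasible method has length at most $CR_\epsilon^2/\epsilon^2$. In particular, under B1 and B2, the method reaches an $\epsilon$-critical point of (SP) in $O(\epsilon^{-4})$ iterations.*

*Proof.* By Lemmas 2.3 and 4.1, a long line search reduces $V$ by at least $\theta\epsilon/R_\epsilon^2$. There are thus at most $CR_\epsilon^2/\epsilon$ long line searches.

Call a line search *regular* if the preceding line search used the same $\mu$ and was not long. At a regular line search,

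$$\tfrac12\gamma_{\min}\mu\le u_iw_i\le\tfrac32\gamma_{\max}\mu,\qquad w_i\le C.$$

Lemma 2.4 applies with $\Gamma$ constant. Since $\mu\ge\theta\epsilon$ and $1/r\ge\theta\epsilon$, the merit function decreases by at least $\theta\epsilon^2/r$, and $V$ decreases by at least $\theta\epsilon^2/R_\epsilon^2$. So there are at most $CR_\epsilon^2/\epsilon^2$ regular line searches.

Every other line search follows a long one or is the first for its value of $\mu$. Lemma 2.3(i) bounds the number of values of $\mu$ and the number of remaining iterations. ∎

## 5. Concluding remarks

Under B1 and B2, the convergence theorem of [5] for the infeasible method can be strengthened to a polynomial bound. The theorem for the quasi-feasible method cannot, for any choice of the parameters, even with exact Hessians. In both examples the slow iterates have a constraint violation of order one and uniformly independent constraint gradients. The delay comes from the interaction of the dual safeguard, the line search and a curved boundary, and the penalty update multiplies its exponent.

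Two questions remain. Theorem 3.3 needs a Hessian bound that is independent of $r$, so it does not cover exact Hessians, while the problems in Theorem 3.4 depend on $\epsilon$. We do not know whether exact Hessians can produce the same behavior on a fixed polynomial problem. We also do not claim that the exponent $4$ in Theorem 4.2 is sharp.
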